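# FACETS OF THE BLOCK FORMULATION FOR PROJECT SCHEDULING: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the block formulation of the labor constrained scheduling problem, a chain of identical jobs is represented by variables counting the jobs started by each period. We ask for which projects the precedence constraints have an exact description with small coefficients in these variables. The polytope studied has no labor constraints, and no time windows other than a common horizon T. We settle the question for every fixed precedence graph and all block sizes and processing times. Either all facet coefficients are at most 24 in absolute value, or the largest one is $2^{\Theta(T)}$. The second case arises exactly when a block of at least three jobs is adjacent to a block of at least two, or a block of at least four non-unit jobs has both a predecessor and a successor. In that case, formulations with bounded coefficients have Chvátal rank $\Omega(T/\log T)$.

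**Keywords:** Project Scheduling, Time-indexed Formulations, Aggregation, Projection, Facets, Chvátal Rank

## 1 Introduction

Industrial projects often contain chains of identical jobs, called *blocks*. For such instances of the labor constrained scheduling problem, Cavalcante, de Souza, Savelsbergh, Wang and Wolsey [1] proposed summing the time-indexed variables over each block. Without labor constraints the job formulation is totally unimodular [1, 4], so the convex hull in the block variables is a projection of a known polytope. They describe this hull when no arcs join the blocks. For precedence constraints between blocks they give two families of valid inequalities with coefficients $0,\pm1$, and remark that the full projection may be hard to find.

We ask which projects make it hard, and measure the difficulty by the size of the facet coefficients. It turns out that there are just two obstructions, both local. If neither is present, the coefficients are bounded by an absolute constant. If one is present, they grow exponentially with the horizon. Five unit jobs and one arc between blocks already suffice for this.

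Large coefficients are known for several polynomially solvable problems. Nägele, Nöbel and Zenklusen [7] review examples and obtain coefficients of linear size for odd-red bipartite matchings. The closest work in technique concerns Gelfand–Tsetlin polytopes, which in our terms consist of the fractional job schedules with given block variables, for one block of unit jobs. De Loera and McAllister [3] study their vertices through tilings, and Howard and McAllister [6] find exponential denominators in the case corresponding to three jobs. Those results concern the fibers of the projection, whose image in that case is just a hypersimplex. We know of no earlier bounds specific to the facets of the block polytope with arcs.

The paper is organized as follows. In Section 2 we state the classification and derive the equations that determine a facet. In Section 3 we bound the coefficients when there is no obstruction, the main difficulty being a block of three jobs lying between single jobs. In Section 4 we construct facets with large coefficients, by simulating the Euclidean algorithm for the first obstruction and repeated doubling for the second. Section 5 lists some remaining questions.

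## 2 The Block Polytope

### 2.1 Formulation and main result

A *block structure* is an acyclic digraph whose nodes are blocks. Block $B$ is a chain of $n_B\ge1$ jobs of integer length $p_B\ge 1$, and is a *singleton* if $n_B=1$. An arc $(B,C)$ means that the last job of $B$ precedes the first job of $C$. Arcs implied by longer paths do not affect the schedules, and we assume that they have been deleted. Let $(N,A)$ be the resulting precedence graph on jobs, and let $\Lambda=\sum_{j\in N}p_j$. Throughout, $T\ge2\Lambda$.

A *schedule* is an integer vector $s$ with $1\le s_j\le T-p_j+1$ for $j\in N$ and $s_j\ge s_i+p_i$ for $(i,j)\in A$. Let $e(j)$ and $f(j)$ be the earliest and latest possible starts of job $j$. Let $e(B)$ and $f(B)$ be the earliest and latest starts of any job of $B$. As in [1], set

$$Z_{B,t}=|\{j\in B: s_j\le t\}|,\qquad X_{B,t}=Z_{B,t}-Z_{B,t-1}.$$

The *block polytope* $P_T$ is the convex hull of the vectors $Z$ of all schedules, in the coordinates $(B,t)$ with $e(B)\le t<f(B)$. It is the set $conv(S^Z)$ of [1] with the constant variables removed.

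This polytope is full-dimensional. Since $f(j)-e(j)\ge\Lambda$, every coordinate $(B,t)$ has a job $j\in B$ with $e(j)\le t<f(j)$. In the earliest schedule with $s_j=t+1$ we may move $j$ to period $t$, and this changes only $Z_{B,t}$.

Each facet therefore has a unique description $cZ\ge c_0$ in which $c$ is an integer vector with coprime entries. Let $\kappa(T)$ be the largest value of $|c_{B,t}|$ over all facets.

Call the block structure *wild* if at least one of the following holds.

- **(W1)** An arc, in either direction, joins a block of at least three jobs to a block of at least two jobs.
- **(W2)** A block with $n_B\ge4$ and $p_B\ge2$ has both a predecessor and a successor.

**Theorem 1** *Fix a block structure.*

*(i) If it is wild, then $\kappa(T)=2^{\Theta(T)}$, with constants depending on the structure.*

*(ii) Otherwise $\kappa(T)\le24$ for all $T\ge 2\Lambda$. In this case $\kappa(T)\le2$ unless some block with $n_B=3$ and $p_B\ge2$ has both a predecessor and a successor.*

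Reversing time and all arcs, as in the reverse instances of [1], preserves the absolute values of the coefficients. We use this symmetry freely.

It is often convenient to replace $c$ by *start weights* $u_{B,t}$, $e(B)\le t\le f(B)$, with

$$u_{B,t+1}-u_{B,t}=c_{B,t}. \tag{1}$$

The weight $\sum_B\sum_{j\in B}u_{B,s_j}$ of a schedule equals a constant minus $cZ$. The schedules on the facet, which we call *tight*, are thus those of maximum weight. For a facet we take $u$ integer.

### 2.2 Tiles

Fix a facet with normal $c$. We adapt the usual description of the faces of an order polytope [8], borrowing the word "tile" from [3].

A *cell* is a pair $(j,t)$ with $j\in N$ and $t\in\mathbb Z$. For $j\in B$ its weight is $c_{B,t}$, or 0 if $(B,t)$ is not a coordinate. We write $c(W)$ for the total weight of a set $W$ of cells. The cell $(j,t)$ *requires* $(j,t-1)$, and also $(k,t+p_j)$ for each $(j,k)\in A$.

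Identify a schedule with the set $I=\{(j,t):t<s_j\}$. The precedence constraints say that $I$ contains every cell required by one of its members. The tight schedules are those maximizing $c(I)$, so they are closed under union and intersection.

Choose a maximal chain $I_0\subset\dots\subset I_m$ of tight schedules, and call the sets $I_i\setminus I_{i-1}$ *tiles*. Each tile has weight 0. A subset $W$ of a tile $R$ is *closed* if it contains every cell of $R$ required by a member of $W$.

**Proposition 1**

*(a) The vectors $c'$ with $c'(R)=0$ for every tile $R$ are the multiples of $c$.*

*(b) A nonempty proper closed subset of a tile has negative weight.*

*(c) Every tile is connected in the requirement graph. It is also convex: a directed path between two of its cells stays inside it.*

**Proof:** Let $I$ be tight. By maximality, $I_0\subseteq I\subseteq I_m$, and $(I\cap I_i)\cup I_{i-1}$ is either $I_{i-1}$ or $I_i$. So $I$ is a union of $I_0$ and tiles. The equations in (a) therefore say that $c'Z$ is constant on the facet, which proves (a).

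If $W$ is closed in $I_i\setminus I_{i-1}$, then $I_{i-1}\cup W$ is a schedule. When $W$ is nonempty and proper, this schedule is not tight, which proves (b).

A disconnected tile would be the disjoint union of two closed sets of negative weight. Finally, a cell on a directed path between two cells of $I_i\setminus I_{i-1}$ lies in $I_i$ but not in $I_{i-1}$. □

**Corollary 1** $\kappa(T)\le\prod_B n_B^{\,T}$.

**Proof:** In the system of Proposition 1(a), the column of $(B,t)$ is nonnegative with sum at most $n_B$. Apply Cramer's rule and Hadamard's inequality. □

## 3 Structures with Small Coefficients

### 3.1 Reduction to one cluster

We keep the facet and its tiles fixed. Delete the singletons from the block graph, and call the connected components of what remains *clusters*. A tile is *inner* if it contains no cell of a singleton. By connectivity, each inner tile lies in one cluster.

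Each coordinate of a singleton corresponds to a single cell. If that cell lies in no tile, its unit vector solves the tile equations. If two such cells share a tile, the difference of their unit vectors solves them. In both cases $c$ has entries $0,\pm1$, and one of these cases occurs whenever $c$ vanishes on all clusters.

We may therefore assume for the rest of this section that each singleton coordinate lies in a tile, that no tile contains two of them, and that $c$ is nonzero on some cluster $\Gamma$. Call a nonzero integer vector $c'$ on the coordinates of $\Gamma$ *admissible* if $c'(R)=0$ for all inner tiles $R$ of $\Gamma$.

**Proposition 2**

*(a) Every admissible vector is an integer multiple of $c|_\Gamma$, and $c$ vanishes on all other clusters.*

*(b) If $\Gamma=\{B\}$, then every singleton coefficient is bounded in absolute value by*

$$\max|c_{B,t}+c_{B,t+p_B}+\dots+c_{B,t+kp_B}|, \tag{2}$$

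*where the maximum is over $0\le k<n_B$ and $e(B)\le t\le t+kp_B<f(B)$.*

**Proof:** Extend an admissible vector by zero to the other clusters. Give the singleton cell of each non-inner tile the coefficient that makes the weight of that tile zero. By Proposition 1(a), the result is a nonzero integer multiple of $c$. Since $c|_\Gamma$ is itself admissible, (a) follows.

For (b), let $\xi$ be a singleton cell in a tile $R$. By symmetry we may suppose $c(\xi)<0$. Let $W$ consist of $\xi$ and all cells of $R$ with a directed path to $\xi$. Then $R\setminus W$ is closed, so $c(W)\ge0$.

The set $W$ contains at most one cell of each job. Indeed, suppose $(j,t),(j,t')\in W$ with $t<t'$. Shifting the path from $(j,t)$ to $\xi$ by one period shows that $(j,t')$ has a path to the cell one period after $\xi$. That cell requires $\xi$, so by convexity it is a second singleton cell of $R$, which we have excluded.

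Hence, if $(j,t)\in W$ and $j$ is a job of $B$ other than the last, the path to $\xi$ continues with the next job of $B$ in period $t+p_B$. The cells of $B$ in $W$ thus form a progression as in (2). All remaining cells of $W$ except $\xi$ have weight 0, and (b) follows from $c(W)\ge0$. □

### 3.2 Blocks of two jobs

The following fact about circuits of signed graphs is well known [9]. We include a short proof.

**Proposition 3** *If every column of an integer matrix has $\ell_1$-norm at most 2, its kernel is spanned by vectors with entries $0,\pm1,\pm2$.*

**Proof:** The kernel is spanned by its primitive integer vectors $y$ of minimal support. After changing signs of columns, assume $y\ge0$. Then no integer kernel vector other than 0 and $y$ lies between 0 and $y$.

Take $y_i$ copies of column $i$, each viewed as an edge with at most two signed ends. In each row, pair the positive ends with the negative ends. The copies form paths and cycles, each giving a kernel vector, so there is just one path or cycle. A column occurring three times on it has two ends, and two of its copies are traversed in the same direction. The stretch from the first of these copies up to, but excluding, the second gives a smaller kernel vector, a contradiction. □

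**Corollary 2** *If all blocks of $\Gamma$ have two jobs, then $c$ has entries $0,\pm1,\pm2$.*

**Proof:** Restrict the tile equations to the coordinates of $\Gamma$ and of the singletons. The kernel is spanned by $c$, and Proposition 3 applies. □

### 3.3 Unit jobs and end blocks

For the rest of Section 3 we take $\Gamma=\{B\}$ and write $n,p,c_t,u_t$ for $n_B,p_B,c_{B,t},u_{B,t}$. Call a set of periods *spaced* if any two of its elements differ by at least $p$.

The two schedules bounding an inner tile agree outside $B$. Their other jobs confine the starts of $B$ to an interval. In both schedules, these starts form a spaced $n$-subset of that interval with maximum $u$-weight.

**Proposition 4** *If $p=1$, then $c$ has entries $0,\pm1$.*

**Proof:** Two $n$-subsets of an interval that both have maximum weight carry the same multiset of weights. Choose $\mu$ so that the indicator function of $\{t:u_t>\mu\}$ is not constant. Its difference vector is admissible, and so equals $\pm c|_\Gamma$. The sums in (2) telescope and are at most 1 in absolute value. □

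**Proposition 5** *If $B$ has no predecessor or no successor, then $c$ has entries $0,\pm1$.*

**Proof:** By symmetry, let $B$ have no predecessor, so the intervals above have the form $[1,\tau]$. If some $t\in[1,f(B)]$ is a start of $B$ in no tight schedule, the facet is $X_{B,t}\ge0$. Assume this is not the case.

Put $u_t=-M$ for $t\le0$, where $M$ is a large integer. For $\tau\le f(B)$, let $g_k(\tau)$ be the maximum weight of a spaced $k$-subset of $(-\infty,\tau]$, and let $d_k=g_k-g_{k-1}$. For $M$ large enough, $g_n(\tau)$ is attained in $[1,\tau]$ whenever that interval contains a spaced $n$-set. We have

$$d_k(\tau)\le d_k(\tau+1),\qquad d_{k+1}(\tau)\le d_k(\tau-p). \tag{3}$$

To see this, merge two spaced sets into a sorted list. The entries in odd positions form a spaced set, and so do those in even positions. For the first inequality, merge optimal sets for $g_k(\tau)$ and $g_{k-1}(\tau+1)$, and note that only the last entry can exceed $\tau$. For the second, merge optimal sets for $g_{k+1}(\tau)$ and $g_{k-1}(\tau-p)$, and note that only the last entry can exceed $\tau-p$.

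For an integer $\mu\ge-M$, let $t_k=t_k(\mu)$ be the first period with $d_k(t_k)>\mu$, or $\infty$ if there is none. Then $t_1\ge1$, and $t_{k+1}\ge t_k+p$ by (3). Set

$$S_\mu=\bigcup_{k<n}[t_k,t_k+p)\ \cup\ [t_n,\infty).$$

Since $d_k(\tau)=-M+|\{\mu:t_k(\mu)\le\tau\}|$, we obtain

$$u_t\le g_n(t)-g_{n-1}(t-p)=-M+|\{\mu:t\in S_\mu\}|. \tag{4}$$

Also, every spaced $n$-subset $J$ of $[1,\tau]$ satisfies

$$|J\cap S_\mu|\le|\{k\le n:t_k\le\tau\}|. \tag{5}$$

Summing (4) over $J$ and (5) over $\mu$ gives $u(J)\le g_n(\tau)$. For an optimal $J$, equality must therefore hold in (5) for every $\mu$ and in (4) for every $t\in J$.

By our assumption, (4) is then an equation on all of $[1,f(B)]$. As $u$ is not constant, some $S_\mu$ has a nonconstant indicator function there. Equality in (5) shows that its difference vector $c'$ is admissible. Hence $c|_\Gamma=\pm c'$.

It remains to bound (2). Let $\theta(t)=1$ if $t+1\in\{t_1,\dots,t_n\}$, and $\theta(t)=0$ otherwise. Then $c'_t=\theta(t)-\theta(t-p)$, plus 1 when $t+1=t_n+p$. A sum over $t,t+p,\dots,t+kp$ is thus $\theta(t+kp)-\theta(t-p)$, possibly plus 1. When the extra 1 is present, $\theta(t+kp)=0$. So the sum lies in $[-1,1]$. □

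### 3.4 Blocks of three jobs

A column of the tile equations may now have norm 3. We show that a change of variables still reduces the system to the form of Proposition 3.

**Proposition 6** *If $n=3$, then $|c_t|\le8$ for all $t$, and all entries of $c$ are at most 24 in absolute value.*

**Proof:** Number the jobs of $B$ as 1, 2, 3. In this proof "tile" means inner tile. The cells of job $j$ in a tile form its *row $j$*. Their periods form an interval $[x,y)$, of weight $u_y-u_x$.

Let $R_j(t)$ be the tile containing $(j,t)$, if there is one. Let $m_t$ be the multiset of those of $R_1(t),R_2(t),R_3(t)$ that exist, also viewed as a vector indexed by tiles. The equations for admissibility are $\sum_t c'_tm_t=0$.

Call period $t$ *full* if $|m_t|=3$. Two periods are *linked* if their multisets have a common two-element submultiset. The connected components of this relation are *classes*, and a class is *full* if all its periods are full. Row $j$ *breaks at $x$* if no tile contains both $(j,x-1)$ and $(j,x)$.

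*Observation 1:* A prefix of row 3 of a tile has weight at most 0, and a suffix of row 1 has weight at least 0. This holds because the prefix and the complement of the suffix are closed.

*Observation 2:* If a prefix of row $j<3$ ending with $(j,t)$ has positive weight, then $R_{j+1}(t+p)=R_j(t)$. Indeed, the prefix is not closed, so the tile contains $(j+1,t'+p)$ for some $t'\le t$, and convexity applies. Symmetrically, if a suffix of row $j>1$ beginning with $(j,t)$ has negative weight, then $R_{j-1}(t-p)=R_j(t)$.

*Claim:* Let $K$ be a full class with $c(K):=\sum_{t\in K}c_t>0$. Then there is a period $q$ such that $R_3(q)$ exists, $R_1(q)$ and $R_2(q)$ do not exist, and row 2 of $R_3(q)$ begins in a period of $K$.

*Proof of the claim:* Suppose there is no such $q$. Divide $K$ into *segments*, which are the maximal intervals in $K$ on which $R_3$ is constant. A segment $[x,y)$ is *initial* if row 3 breaks at $x$. By Observation 1, initial segments have weight at most 0. If $[x,y)$ is not initial, then $x-1\notin K$. Rows 1 and 2 must then both break at $x$, since otherwise $x-1$ would be linked to $x$.

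Fix a non-initial segment $[x,y)$. Call $t\in[x,y)$ a *record* if $u_{t+1}>\max\{u_x,\dots,u_t\}$. Consider a tile $R$ whose row 2 contains a record, and let $t$ be the last record in that row. The row begins at some $a\in[x,t]$, and row 1 of $R_1(t)$ also begins in $[x,t]$. The prefixes of these two rows ending at $t$ have positive weight. By Observation 2,

$$R_3(t+p)=R,\qquad R_2(t+p)=R_1(t).$$

Thus $t+p$ is linked to $t$, and lies in a segment $[x',y')$ of $K$. Let row 3 of $R$ begin at $b$. Since $a$ and $b$ are the starts of jobs 2 and 3 in one schedule, $b\ge a+p$.

We show that $x'=b$. Otherwise $x'>b$, rows 1 and 2 break at $x'$, and $u_{x'}<u_b$ by Proposition 1(b). Let $q$ be the last period of $[b,x')$ with $u_q>u_{x'}$. Then $R_3(q)=R$, and every interval $[q,r)$ with $q<r\le x'$ has negative weight. By Observation 1, $R_1(q)$ does not exist.

If $R_2(q)$ existed, Observation 2 would give $R_1(q-p)=R_2(q)$. Moreover $a\le q-p<t$, so $q-p\in K$ and $R_2(q-p)=R=R_3(q)$. Then $q$ would be linked to $q-p$, although $q$ is not full. So $R_2(q)$ does not exist either. As $a\in K$, the period $q$ has the properties in the claim, contrary to our supposition.

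Hence $[x',y')=[b,y')$ is initial. Because $y'>t+p$, the prefix $[a,t+1)$ of row 2 and the prefix $[b,y')$ of row 3 together form a closed subset of $R$. Therefore

$$(u_{t+1}-u_a)+(u_{y'}-u_b)\le0. \tag{6}$$

Along $[x,y)$ the running maximum of $u$ rises only at records, and within row 2 of $R$ it rises by at most $u_{t+1}-u_a$. So $u_y-u_x$ is at most the sum of these quantities over the tiles $R$ considered. By (6), the segment $[x,y)$ and the initial segments attached to these tiles have total weight at most 0.

Each tile $R$ is considered for at most one non-initial segment, the one containing $a$. Different tiles give different initial segments, and the unused initial segments have weight at most 0. Thus $c(K)\le0$. This contradiction proves the claim.

By reversal, a full class with $c(K)<0$ has a period $q$ for which only $R_1(q)$ exists and the last period of row 2 of $R_1(q)$ lies in $K$. So each full class with $c(K)\ne0$ comes with periods $q(K)$ and $t(K)\in K$ such that $m_{q(K)}$ is a single tile, and that tile belongs to $m_{t(K)}$. The period $q(K)$ determines $t(K)$, so the map $K\mapsto q(K)$ is injective.

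Now introduce the following variables:

- $y_{t,\pi}$ for each period $t$ and each two-element submultiset $\pi$ of $m_t$;
- $y_t$ for each period $t$ that is not full;
- $y_K$ for each full class $K$ with $c(K)\ne0$.

With $\chi_t$ denoting a unit vector, put

$$\Phi(y)=\sum y_{t,\pi}\chi_t+\sum y_t\chi_t+\sum y_K(\chi_{t(K)}-\chi_{q(K)}),$$

and consider the system

$$\sum_t y_{t,\pi}=0\quad\text{for each }\pi, \tag{7}$$

$$\sum y_{t,\pi}(m_t-\pi)+\sum y_tm_t+\sum y_K(m_{t(K)}-m_{q(K)})=0. \tag{8}$$

Every column of (7)–(8) has $\ell_1$-norm at most 2. Given (7), equation (8) says exactly that $\sum_t\Phi(y)_tm_t=0$.

Some solution satisfies $\Phi(y)=c|_\Gamma$. To find one, set $y_K=c(K)$, and choose the $y_t$ so that the part of $c|_\Gamma$ still to be represented sums to zero on every class. That part is a combination of vectors $\chi_t-\chi_{t'}$ with $t,t'$ linked, so it is represented by values $y_{t,\pi}$ satisfying (7).

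By Proposition 3, some solution $y$ with entries $0,\pm1,\pm2$ has $\Phi(y)\ne0$. Each coordinate of $\Phi$ involves at most four variables, so $\Phi(y)$ is admissible with entries at most 8 in absolute value. Both bounds now follow from Proposition 2. □

**Proof of Theorem 1(ii):** As (W1) fails, $\Gamma$ either consists of blocks of two jobs or is a single block with $n_B\ge3$. As (W2) fails, such a block has unit jobs, or lacks a predecessor or a successor, or has $n_B=3$. These cases are covered by Corollary 2 and Propositions 4, 5 and 6. □

## 4 Structures with Large Coefficients

In this section we construct faces and deduce the existence of facets. Call start weights $u'$ *flat* on a nonempty face $F$ if all schedules of $F$ have the same $u'$-weight. Since $P_T$ is full-dimensional, the difference vectors (1) of flat weights are exactly the linear combinations of the normals of the facets containing $F$. This gives the following.

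*Observation 3:* If $u_{B,t}\ne u_{B,t'}$ for some weights $u$ flat on $F$, then some facet has start weights $u'$ that are flat on $F$ and satisfy $u'_{B,t}\ne u'_{B,t'}$.

To define $F$, we allow the jobs of two or three consecutive blocks to start only in certain periods, called *slots*. We may also force some slots to be used. These restrictions have the form $X_{B,t}=0$ or $X_{B,t}=1$, so they define a face. Then $F$ is the part of this face on which a given weight $u$ is maximum.

All other blocks have weight 0 and are unrestricted. Starts in $[\Lambda+1,T-\Lambda]$ for a subset of the jobs extend to a schedule whenever they respect the longest paths between those jobs. We keep all slots in this range and use the spacing $\Delta=2\Lambda$. Because no arc is implied by a longer path, the other blocks then impose no further condition.

### 4.1 The Euclidean algorithm

**Proposition 7** *Suppose that (W1) holds. There is a constant $\gamma$, depending on the structure, with the following properties.*

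*(a) For any positive integers $r_1,\dots,r_h$ and $T\ge\gamma\sum_i r_i$, some facet has $\lambda,\lambda r_1,\dots,\lambda r_h$ among its coefficients, for some integer $\lambda\ne0$.*

*(b) For $h\ge1$ and $T\ge\gamma h$, the value $\kappa(T)$ is at least the $h$-th Fibonacci number.*

**Proof:** By symmetry, let $(B,C)$ be an arc with $n_B\ge3$ and $n_C\ge2$.

A *run* starts from a pair $(y,x)$ of coprime positive integers. It makes steps of the following kinds, each carrying a number $d$, and ends with a final step.

- A *Euclidean step*, made when $x>0$, has $d=y$ and leads to $(\min\{x,y\},|x-y|)$.
- A *restart*, made from $(1,0)$, has any integer $d\ge2$ and leads to $(d-1,1)$.
- The *final step*, made from $(1,0)$, has $d=1$.

Fix a run with numbers $d_1,\dots,d_k$. Represent $(y,x)$ by a triple $v_1\le v_2\le v_3$ with gaps $v_2-v_1=y$ and $v_3-v_2=x$. A step is carried out by adding $d$ first to $v_1$ and then to $v_2$. This produces the stated gaps. Since $d\ge y$, each of the two additions raises a least member of the current triple. We obtain triples $M_0,\dots,M_{2k}$, where $M_i$ arises from $M_{i-1}$ by adding $\delta_i$ to a least member, and $\delta_{2m-1}=\delta_{2m}=d_m$.

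*The face.* Let $t_i=t_0+i\Delta$, and define the slots as follows.

1. Block $B$ has slots $t_{-n_B},\dots,t_{-1}$. The last three have the members of $M_0$ as weights. The others are forced.
2. For $1\le i\le2k$, block $B$ has a slot $t_i$ of weight $\min M_{i-1}$ and a slot $t_i+1$ of weight $\min M_{i-1}+\delta_i$.
3. For $0\le i\le2k+2$, block $C$ has its $i$-th slot at $t_i+p_B$, with weight $-w_i$. Here $w_0=w_1=w_2=0$ and $w_{i+2}=w_i+\delta_i$ for $i\ge1$.
4. Block $C$ has $n_C-2$ forced slots after these, at spacing $\Delta$.

Forced slots have weight 0. The whole construction fits into $O(k)$ periods. Note that $w$ is nondecreasing and $w_{2m+1}=w_{2m+2}$.

Each member of a triple has a *carrier*, which is its initial slot or the slot $t_i+1$ at which it was last raised. Suppose that $C$ begins in its $i$-th slot, $0\le i\le2k+1$. Then $B$ can use the slots up to $t_i$. The three largest unforced weights among them are the members of $M_{i-1}$, where $M_{-1}=M_0$, and their carriers are spaced. The best total weight is therefore

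$$\sum M_{i-1}-w_i-w_{i+1},$$

which does not depend on $i$. So $F$ contains a schedule $s^i$ using the carriers of $M_{i-1}$ and slots $i,i+1$ of $C$, for each $i$.

*Flat weights.* Let $u'$ be flat on $F$. Use primes for the values it gives to the carriers and to the $w_i$, and put $\delta'_i=u'_{B,t_i+1}-u'_{B,t_i}$.

In $s^i$, the slot $t_i$ can replace the carrier of the member about to be raised. Hence $M'_i$ arises from $M'_{i-1}$ by adding $\delta'_i$ to that same member. Comparing $s^i$ with $s^{i+1}$ gives $\delta'_i=w'_{i+2}-w'_i$. In $s^{2m}$, slot $2m+2$ of $C$ can replace slot $2m+1$, so $w'_{2m+1}=w'_{2m+2}$. It follows that

$$\delta'_{2m-1}=\delta'_{2m}=:d'_m.$$

We also have a *tie rule*: if the member of $M_{i-1}$ about to be raised equals another member, then their primed values are equal. This holds because its old carrier can replace the carrier of the other member in $s^{i+1}$.

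Apply the tie rule halfway through each step. In a Euclidean step it gives $v'_1+d'=v'_2$, that is, $d'=y'$. The primed gaps then become $(y',x'-y')$ if $x\ge y$, and $(x',y'-x')$ if $x<y$. This is the same invertible linear map that acts on $(y,x)$. In a step made from $(1,0)$, the rule gives $x'=0$.

Every maximal sequence of Euclidean steps is followed by a step from $(1,0)$. Working backwards through the sequence, we get $(y',x')=\lambda(y,x)$ throughout it, for one number $\lambda$. A restart turns the primed gaps $(\lambda,0)$ into $(d'-\lambda,\lambda)$, and this pair must be a multiple of $(d-1,1)$. So the next sequence has the same $\lambda$, and $d'=\lambda d$.

Thus $d'_m=\lambda d_m$ for all $m<k$. The last Euclidean step has $d=1$. By Observation 3 we may take $u'$ to come from a facet with $\lambda\ne0$, and then each $d'_m$ is a coefficient of that facet.

For (a), start from $(1,1)$ and restart once with each $r_i\ge2$. This takes $O(\sum r_i)$ steps. For (b), start from two consecutive Fibonacci numbers, the larger one first, and use no restart. □

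### 4.2 Repeated doubling

Now suppose that (W2) holds for a block $B$ and that (W1) fails. Write $n=n_B$ and $p=p_B$. There are arcs $(B^-,B)$ and $(B,B^+)$ in which $B^-$ and $B^+$ are singletons. They confine the starts of $B$ to a window. We first show that many windows can be made optimal at once, using the standard argument for Monge arrays [5].

**Proposition 8** *Let $B$ have weighted slots in $[2\Lambda+1,T-2\Lambda]$. Let $[\sigma_i,\tau_i]$, $i=1,\dots,m$, be windows in this range, with $\sigma_i$ and $\tau_i$ nondecreasing and $\tau_i-\sigma_i\ge\Lambda$. Suppose that each window contains a spaced $n$-set of slots. Then there is a face $F$, on which an extension of the given weights is flat, with the following property. For each $i$, every maximum weight spaced $n$-set of slots in window $i$ occurs in a schedule of $F$ with $B^-$ at $\sigma_i-p_{B^-}$ and $B^+$ at $\tau_i+p$. For fixed $i$, these schedules can be chosen to agree outside $B$.*

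**Proof:** Let $h_{ij}$ be the maximum weight in $[\sigma_i,\tau_j]$, or $-\infty$ if there is no spaced $n$-set of slots there. Taking the componentwise minimum and maximum of two sorted sets gives

$$h_{ij'}+h_{i'j}\le h_{ij}+h_{i'j'}\qquad\text{for } i\le i',\ j\le j'. \tag{9}$$

Choose numbers $\psi_i,\varphi_j$ so that $g_{ij}=h_{ij}+\psi_i-\varphi_j$ vanishes for $j=i$ and $j=i+1$. Equal $\sigma$'s then have equal $\psi$'s, and equal $\tau$'s have equal $\varphi$'s. By (9), $g_{ij}\le g_{i+1,j}$ for $j\ge i+2$, and $g_{ij}\le g_{i,j+1}$ for $j<i$. Hence all $g_{ij}\le0$.

Give $B^-$ the slots $\sigma_i-p_{B^-}$ with weights $\psi_i$, and $B^+$ the slots $\tau_j+p$ with weights $-\varphi_j$. The maximum total weight is 0, and all the required choices attain it.

For the last assertion, replace $B$ by one job occupying the periods from $\sigma_i$ to $\tau_i+p-1$. The starts of this job and of $B^-,B^+$ extend to a schedule, and the remaining starts in that schedule are compatible with every choice for $B$ in the window. □

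The same replacement shows that a job outside the chosen blocks never has to move in the exchanges used above. In Proposition 7 this is immediate: put all ancestors of $B$ or $C$ in other blocks at their earliest starts, and all other remaining jobs at their latest starts.

**Proposition 9** *If (W2) holds and (W1) fails, then $\kappa(T)=2^{\Omega(T)}$.*

**Proof:** Arrange the slots of $B$ in stages $i=0,\dots,k$. Each stage consists of ten groups, in the order shown in Table 1. Consecutive slots are $\Delta$ apart, except that the distances from group 5 to group 6 and from group 6 to group 7 are $p-1$. As $p\ge2$, slots 5 and 7 can be used together, but neither can be used with slot 6.

Table 1: The slots of stage $i$.

| Group | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Number of slots | 1 | 1 | $n$ | 1 | 1 | 1 | 1 | 1 | $n$ | $n-1$ |
| Weight divided by $2^i$ | −1 | 0 | −1 | 0 | −1 | 0 | −1 | −1 | −2 | 0 |

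For each stage $i<k$ take the seven windows of Table 2, where a star marks a group of stage $i+1$. Both endpoints are nondecreasing along the whole list, so Proposition 8 applies.

Table 2: The windows of stage $i$ and the equations they impose on flat weights.

| Groups | Optimal $n$-sets | Consequence |
|---|---|---|
| 1 to 5 | 2, 4 and any $n-2$ slots of 1, 3, 5 | equal on 1, 3, 5 |
| 3 to 8 | 4, 6 and any $n-2$ slots of 3, 8 | equal on 3, 8 |
| 4 to 9 | 4, 6, 8 and $n-3$ slots of 9; or 4, 5, 7, 8 and $n-4$ slots of 9 | slots 5, 7 weigh as much as slot 6 and one slot of 9 |
| 4 to 10 | any $n$ slots of 4, 6, 10 | equal on 4, 6, 10 |
| 7 to 10 | 10 and one of 7, 8 | equal on 7, 8 |
| 9 to 1\* | 10 and one slot of 9, 1\* | equal on 9, 1\* |
| 10 to 4\* | any $n$ slots of 10, 2\*, 4\* | equal on 10, 2\*, 4\* |

Let $u'$ be flat on the resulting face, and let $L_i$ be its value on group 1 of stage $i$. By Table 2, $u'$ has one value $H$ on groups 4, 6 and 10 of all stages $i<k$. In stage $i<k$ it equals $L_i$ on groups 5 and 7, and $L_{i+1}$ on group 9. The third window gives $2L_i=H+L_{i+1}$, and therefore

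$$H-L_k=2^k(H-L_0).$$

By Observation 3, some facet has such weights with $H\ne L_0$. For this facet $\sum_t|c_{B,t}|\ge2^k$, so $\kappa(T)\ge2^k/T$. The construction occupies $O(k)$ periods, so $k$ can be taken proportional to $T$. □

Corollary 1 and Propositions 7 and 9 together prove Theorem 1(i).

### 4.3 Consequences

For the two-block setting of Proposition 5 in [1], the classification depends only on the block sizes.

**Corollary 3** *For two blocks $B,C$ joined by an arc, with any processing times,*

$$\kappa(T)\ \begin{cases}=1&\text{if }1/n_B+1/n_C>1,\\ \le2&\text{if }1/n_B+1/n_C=1,\\ =2^{\Theta(T)}&\text{if }1/n_B+1/n_C<1.\end{cases}$$

**Proof:** In the first case one block is a singleton, and Section 3.1 and Proposition 5 apply. In the second case $n_B=n_C=2$. In the third case (W1) holds. □

**Corollary 4** *Fix a wild structure. For each $T$, let $GZ\ge g$ be an integer system defining a polytope with integer hull $P_T$, and suppose that the entries of $G$ are at most $2^{o(T)}$ in absolute value. Then its Chvátal rank is $\Omega(T/\log T)$.*

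**Proof:** There are $d=O(T)$ variables. The Chvátal closure is described by the given inequalities and by cuts with at most $d$ nonzero multipliers, all in $[0,1)$; see for instance [2]. One round thus multiplies the largest coefficient by at most $d$. Every finite integer description of $P_T$ contains a positive integer multiple of each facet normal, so the bound follows from Theorem 1(i). □

In particular, Corollary 4 applies to the formulation $R^Z$ of [1] with all the inequalities of Propositions 4 and 5 of that paper added.

## 5 Conclusions

In the cumulative block variables, and with only a common horizon, the precedence constraints of a fixed project need either coefficients bounded by an absolute constant or coefficients exponential in the horizon. Which case occurs can be read from each block and its neighbors. For wild structures, no further families with bounded coefficients can complete the description begun in [1]. An exact model with small coefficients must then use additional variables, such as those of the job formulation.

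We do not claim that the constant 24 is best possible, and the exact value for a block of three jobs remains to be found. It is also open how closely inequalities with small coefficients approximate $P_T$ in the wild case, and how the classification changes when individual jobs have their own time windows.
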